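\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,natbib,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{samplingscheme}{Sampling Scheme}
\numberwithin{equation}{section}
\bibpunct{(}{)}{;}{a}{,}{,}

\begin{document}

\title{A short proof of convergence for extended space particle Markov chain Monte Carlo methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Carter, Mendes and Kohn (2014) introduced particle Markov chain Monte Carlo (MCMC) samplers in which the states chosen by backward simulation are moved by short MCMC runs. Their main result is that these samplers converge in total variation to a distribution that has the posterior as a marginal. We give a simpler proof. A three-line calculation at a single time point, followed by an induction, shows that the target is the law of the algorithm weighted by the likelihood estimate. A direct positivity argument then covers the Metropolis--Hastings, particle Gibbs and combined samplers together. The weights may be unbounded, the MCMC kernels may depend on the other particles, and no earlier result about particle methods is assumed.
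\end{abstract}

\section{Introduction}

This article concerns the samplers proposed by \citet{cmk}, hereafter CMK, for Bayesian inference in general state space models. Its purpose is to prove their convergence theorem by a short and self-contained argument. The argument builds on the duality method of \citet{dkp}.

\citet{adh} justify particle MCMC through a target distribution on all the variables drawn by a particle filter. \citet{whiteley}, \citet{or} and \citet{ls} combine this construction with the backward simulation of \citet{gdw}, which assembles a trajectory from the stored particles. \citet{bg} use MCMC moves in the backward pass, so that the trajectory can take values the filter never produced.

CMK make such moves part of an exact sampler by adding the MCMC runs to the target. Their proof integrates out the auxiliary variables one time point after another, introduces a further measure to compare the null sets of the target and the proposal, and expands the ratio of the two joint distributions, with three cases for the time index. Irreducibility of their particle Gibbs sampler is deduced from a theorem of \citet{ls}.

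\citet{bls} independently propose a closely related method, which \citet{lbss} generalize and justify as a partially collapsed Gibbs sampler for the target of \citet{adh}. Their conditional filter differs from that of CMK, and the convergence theorem of \citet{lbss} assumes bounded weights. \citet{cs} and \citet{corenflos} give short invariance proofs for backward passes that choose among the existing particles. We know of no proof of the theorem of CMK in its full generality other than the original one.

\citet{dkp} prove a duality formula between the weighted particle filter with backward simulation and the conditional particle filter, by iterating an identity for one time step; see also \citet{cmo}. This is the closest precedent for our method. Their formula involves no MCMC runs, and the trajectory in it consists of particles.

Our proof pairs the forward and the backward step at the same time point. After multiplication by one scalar factor, the selected particle is distributed according to the unnormalized invariant measure of the MCMC kernel, so the run can be reversed. The reversal supplies the factor needed at the preceding time point. The same calculation serves every time point, and no ratio of kernels is formed. We then show directly that every set of positive target probability can be reached in three sweeps. The only results quoted are two standard convergence theorems for Markov chains.

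Section~\ref{s:states} sets out the algorithms and the identity that links them. Section~\ref{s:est} states the sampling schemes and the theorems, which are numbered as in CMK. Section~\ref{s:ex} uses small examples to explain the conditions in the theorems. The Appendix contains the proofs.

\section{Generating the states}\label{s:states}

This section describes the construction of CMK in a notation that treats all time points alike. The parameter $\theta$ is fixed and is often omitted.

\subsection{State space model}

The states lie in a standard Borel space $\mathcal X$ with a $\sigma$-finite measure $dx$, for example Lebesgue or counting measure. The initial and transition densities are $f_1(x)$ and $f_t(x'|x)$, and $g_t(x)$ is the density of the observation $y_t$ given the state $x$. For a trajectory $z=z_{1:T}$ put
\[
\ell_\theta(z)=f_1(z_1)g_1(z_1)\prod_{t=2}^T f_t(z_t|z_{t-1})g_t(z_t),\qquad
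Z_\theta=\int\ell_\theta(z)\,dz .
\]
The likelihood $Z_\theta$ is taken to be finite, and $\pi_\theta=\ell_\theta/Z_\theta$ is the posterior density of the states. All functions and kernels are jointly measurable in their arguments. We write $\mu\gg\nu$ if $\nu(A)>0$ implies $\mu(A)>0$.

\subsection{Sequential Monte Carlo algorithm}

At time $t$ the filter uses $N_t\ge1$ particles and an importance density $M_t(x'|x)$, which may depend on the data.

\begin{assumption}\label{a:pos}
The densities $f_t$, $g_t$ and $M_t$ are finite and strictly positive.
\end{assumption}

A particle is a pair $\xi_t^i=(a_{t-1}^i,x_t^i)$ consisting of a parent index and a state, and $\xi_t=(\xi_t^1,\dots,\xi_t^{N_t})$. To avoid boundary cases, we place one dummy particle $x_0^1$ of weight $W_0^1=1$ at time $0$, with $f_1(\cdot|x_0^1)=f_1$. We also set $f_{T+1}\equiv1$ and regard $z_{T+1}$ as a dummy argument.

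\begin{algorithm}[Sequential Monte Carlo]\label{alg:smc}
For $t=1,\dots,T$:
\begin{description}
\item[Step 1] Draw $\xi_t^1,\dots,\xi_t^{N_t}$ independently from $m_t(a,dx)=W_{t-1}^aM_t(x|x_{t-1}^a)\,dx$.
\item[Step 2] With $w_t(a,x)=g_t(x)f_t(x|x_{t-1}^a)/M_t(x|x_{t-1}^a)$, set
\[
\bar w_t=\frac1{N_t}\sum_i w_t(\xi_t^i),\qquad W_t^i=\frac{w_t(\xi_t^i)}{N_t\bar w_t}.
\]
\end{description}
\end{algorithm}

The likelihood estimate is $\widehat Z_\theta=\bar w_1\cdots\bar w_T$. For $t=1,\dots,T+1$, define the predictive density and the backward probabilities by
\begin{equation}\label{e:eta}
\eta_t(x)=\sum_aW_{t-1}^af_t(x|x_{t-1}^a),\qquad
\beta_t(a|x)=\frac{W_{t-1}^af_t(x|x_{t-1}^a)}{\eta_t(x)} .
\end{equation}
Both are determined by $\xi_{1:t-1}$. Our conventions give $\eta_1=f_1$, $\eta_{T+1}=1$ and $\beta_{T+1}(a|\cdot)=W_T^a$.

\subsection{MCMC steps in the backward pass}

At time $t$ the backward pass selects an index $b_t$ and makes $C_t\ge0$ moves with a Markov kernel $K_t$, where $C_T=0$. The unnormalized target of these moves is
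\begin{equation}\label{e:rho}
\rho_t(x)=\eta_t(x)\,g_t(x)\,f_{t+1}(z_{t+1}|x).
\end{equation}
For $t=1$ this contains the factor $f_1(x)$, which is missing from the display in Section~2.3 of CMK but is present in their proof.

\begin{assumption}[Detailed balance]\label{a:db}
For $t<T$, the kernel $K_t$ is determined by $\theta$, $\xi_{1:t-1}$, $z_{t+1}$, $b_t$ and $(\xi_t^i)_{i\ne b_t}$. For all values of these variables,
\[
\rho_t(x)\,dx\,K_t(x,dx')=\rho_t(x')\,dx'\,K_t(x',dx).
\]
\end{assumption}

\begin{algorithm}[Backward pass]\label{alg:back}
Given $\xi_{1:T}$, for $t=T,\dots,1$:
\begin{description}
\item[Step 1] Draw $b_t\sim\beta_{t+1}(\cdot|z_{t+1})$ and set $\tilde x_t^0=x_t^{b_t}$.
\item[Step 2] Draw $\tilde x_t^j\sim K_t(\tilde x_t^{j-1},\cdot)$ for $j=1,\dots,C_t$, and set $z_t=\tilde x_t^{C_t}$.
\end{description}
\end{algorithm}

\subsection{Distributions on the extended space}

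Let $u$ collect the particles $\xi_{1:T}$, the indices $b_{1:T}$ and the MCMC runs. The identifications $\tilde x_t^0=x_t^{b_t}$ and $\tilde x_t^{C_t}=z_t$ hold throughout. A product of measures and kernels on components of $u$ denotes the joint measure obtained by drawing from left to right and keeping every draw. Empty products equal one. Write
\[
K_t^{\to}=\prod_{j=1}^{C_t}K_t(\tilde x_t^{j-1},d\tilde x_t^j),\qquad
K_t^{\leftarrow}=\prod_{j=C_t,\dots,1}K_t(\tilde x_t^j,d\tilde x_t^{j-1}),\qquad
O_t=\frac1{N_t}\prod_{i\ne b_t}m_t(d\xi_t^i).
\]
The first two generate the run from one end or the other, and $O_t$ draws a uniform index $b_t$ and the unselected particles. Define the probability kernels
\[
F_t=\prod_i m_t(d\xi_t^i),\qquad
G_t=\beta_{t+1}(b_t|z_{t+1})\,K_t^{\to},\qquad
R_t=O_t\,K_t^{\leftarrow}\,\beta_t(a_{t-1}^{b_t}|x_t^{b_t}).
\]
The law of $u$ under Algorithms~\ref{alg:smc} and~\ref{alg:back}, and the target, are respectively
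\begin{equation}\label{e:laws}
\Psi_\theta=F_1\cdots F_T\,G_T\cdots G_1,\qquad
\Pi_\theta=\pi_\theta(z)\,dz\,R_1\cdots R_T .
\end{equation}
This is the target in Section~2.4 of CMK with its factors grouped by time. The quotient involving the law of the filter in their formula is $\prod_t\prod_{i\ne b_t}m_t(d\xi_t^i)$.

The next lemma relates the two measures. It is proved in the Appendix.

\begin{lemma}\label{l:key}
Under Assumptions~\ref{a:pos} and~\ref{a:db},
\[
\Pi_\theta(du)=h(u,\theta)\,\Psi_\theta(du),\qquad\text{where } h(u,\theta)=\widehat Z_\theta(u)/Z_\theta .
\]
Hence $\Pi_\theta$ and $\Psi_\theta$ have the same null sets, and Algorithm~\ref{alg:back} draws from the conditional distribution of $\Pi_\theta$ given $\xi_{1:T}$.
\end{lemma}

\subsection{Conditional sequential Monte Carlo}

The particle Gibbs step retains $r=(z,b_T)$ and draws the rest of $u$ by running $R_1,\dots,R_T$.

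\begin{algorithm}[Conditional sequential Monte Carlo]\label{alg:csmc}
Given $r$, for $t=1,\dots,T$:
\begin{description}
\item[Step 1] If $t<T$, draw $b_t$ uniformly. Draw $\xi_t^i\sim m_t$ independently for $i\ne b_t$.
\item[Step 2] Starting at $\tilde x_t^{C_t}=z_t$, draw $\tilde x_t^{j-1}\sim K_t(\tilde x_t^j,\cdot)$ for $j=C_t,\dots,1$. Set $x_t^{b_t}=\tilde x_t^0$.
\item[Step 3] Draw $a_{t-1}^{b_t}\sim\beta_t(\cdot|x_t^{b_t})$ and compute the weights as in Algorithm~\ref{alg:smc}.
\end{description}
\end{algorithm}

Let $\Gamma_\theta(r,du)$ be the law of the result, and let $dr$ be the product of $dz$ and counting measure. In (\ref{e:laws}) the index $b_T$ is uniform and independent of all earlier draws, so it may be drawn first. Therefore
\begin{equation}\label{e:disint}
\Pi_\theta(du)=N_T^{-1}\pi_\theta(z)\,dr\;\Gamma_\theta(r,du).
\end{equation}
Thus $r$ has marginal density $\pi_\theta(z)/N_T$, and Algorithm~\ref{alg:csmc} draws from the conditional distribution of $\Pi_\theta$ given $r$. Lemma~\ref{l:key} and (\ref{e:disint}) together give Lemmas 2--4 of CMK.

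\section{Estimation for state space models}\label{s:est}

This section describes one sweep of each sampler and then states the convergence results.

\subsection{Smoothing approaches}

For a known $\theta$ there are two samplers.

\begin{samplingscheme}[Metropolis--Hastings smoothing]\label{ss:mh}
Given $u$, draw $u'\sim\Psi_\theta$ and accept it with probability $1\wedge\{\widehat Z_\theta(u')/\widehat Z_\theta(u)\}$.
\end{samplingscheme}

\begin{samplingscheme}[Particle Gibbs smoothing]\label{ss:pg}
Given $u$, run Algorithm~\ref{alg:csmc} from its component $r$, and then run Algorithm~\ref{alg:back} on the new particles.
\end{samplingscheme}

Sampling Scheme~\ref{ss:pg} consists of two draws from conditional distributions of $\Pi_\theta$, so it preserves $\Pi_\theta$.

\subsection{Inference using general sampling schemes}

Let $\theta=(\theta_1,\dots,\theta_p)\in\Theta=\Theta_1\times\dots\times\Theta_p$, where each $\Theta_i$ is a standard Borel space with a $\sigma$-finite measure $d\theta_i$. The prior density is $\pi_0(\theta)$ and the posterior density is $\pi(\theta)\propto\pi_0(\theta)Z_\theta$. The chain has state $v=(u,\theta)$ and target
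\[
\Pi(dv)=\pi(\theta)\,d\theta\,\Pi_\theta(du).
\]
By (\ref{e:disint}), the law of $(\theta,z)$ under $\Pi$ is the joint posterior of the parameters and the states.

Fix $0\le p_1\le p$ and proposal densities $q_i(\theta_i'|v)$, which for $i>p_1$ depend on $v$ only through $(r,\theta)$. As in CMK, $\pi_0$ and the $q_i$ take values in $(0,\infty)$. Put
\[
\kappa_i(v)=\pi_0(\theta)\widehat Z_\theta(u)\quad(i\le p_1),\qquad
\kappa_i(v)=\pi_0(\theta)\ell_\theta(z)\quad(i>p_1).
\]

\begin{samplingscheme}[General sampler]\label{ss:gen}
For $i=1,\dots,p$, with $v$ the current state:
\begin{description}
\item[(a)] Draw $\theta_i'\sim q_i(\cdot|v)$, and let $\theta'$ be $\theta$ with $\theta_i$ replaced by $\theta_i'$.
\item[(b)] Draw $u'\sim\Psi_{\theta'}$ if $i\le p_1$, and $u'\sim\Gamma_{\theta'}(r,\cdot)$ if $i>p_1$.
\item[(c)] Move to $v'=(u',\theta')$ with probability
\[
1\wedge\frac{\kappa_i(v')\,q_i(\theta_i|v')}{\kappa_i(v)\,q_i(\theta_i'|v)} .
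\]
\item[(d)] If $i>p_1$, run Algorithm~\ref{alg:back} with the current particles and parameter.
\end{description}
\end{samplingscheme}

\begin{remark}\label{r:special}
Sampling Schemes~\ref{ss:mh} and~\ref{ss:pg} are the cases in which $\Theta$ is a single point, $p=1$, and $p_1=1$ or $p_1=0$ respectively. One proof therefore serves for all three schemes.
\end{remark}

\subsection{Ergodicity}

Let $P$ be the transition kernel of one sweep of the scheme in question, and let $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. Assumptions~\ref{a:pos} and~\ref{a:db} are in force from now on.

\begin{theorem}\label{t:mh}
Sampling Scheme~\ref{ss:mh} satisfies $\|P^n(u,\cdot)-\Pi_\theta\|\to0$ for every $\theta$ and every $u$.
\end{theorem}

A further condition is needed when all the steps are particle Gibbs steps.

\begin{assumption}\label{a:dom}
$N_T\ge2$, and $K_t^{C_t}(x,dx')\gg dx'$ for all $t<T$, all $x$ and all values of the variables that determine $K_t$. Here $K_t^{C_t}$ is the $C_t$-step kernel.
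\end{assumption}

\begin{theorem}\label{t:pg}
Under Assumption~\ref{a:dom}, Sampling Scheme~\ref{ss:pg} satisfies $\|P^n(u,\cdot)-\Pi_\theta\|\to0$ for every $\theta$ and $\Pi_\theta$-almost every $u$.
\end{theorem}

The main theorem concerns the general sampler.

\begin{theorem}\label{t:gen}
Suppose that $p_1\ge1$ or that Assumption~\ref{a:dom} holds. Then Sampling Scheme~\ref{ss:gen} preserves $\Pi$, satisfies $P^3(v,\cdot)\gg\Pi$ for every $v$, and satisfies
\[
\|P^n(v,\cdot)-\Pi\|\to0\qquad\text{for $\Pi$-almost every }v .
\]
\end{theorem}

By dominated convergence, the chain also converges from any initial law that is absolutely continuous with respect to $\Pi$. This includes drawing $\theta$ from any density and then $u$ from $\Psi_\theta$.

\begin{remark}
We have made explicit two points that CMK leave unstated. They do not specify the starting values, and the Markov chain theorem they invoke gives almost every starting value. They also need $N_T\ge2$ when $p_1=0$. Section~\ref{s:ex} shows that Theorems~\ref{t:pg} and~\ref{t:gen} become false if either qualification is removed.
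\end{remark}

For uniform convergence, CMK compare the general sampler with an ideal one.

\begin{samplingscheme}[Ideal sampler]\label{ss:ideal}
Proceed as in Sampling Scheme~\ref{ss:gen}, but for $i\le p_1$ draw $u'\sim\Pi_{\theta'}$ in (b) and use $\kappa_i(v)=\pi(\theta)$ in (c).
\end{samplingscheme}

Let $Q$ and $\widetilde Q$ be the substochastic kernels for a sweep of Sampling Schemes~\ref{ss:gen} and~\ref{ss:ideal} in which every proposal is accepted.

\begin{theorem}\label{t:unif}
Suppose that $h\le\gamma<\infty$, and that $\widetilde Q^{n_0}(v,\cdot)\ge\epsilon\nu$ for all $v$, where $n_0\ge1$, $\epsilon>0$ and $\nu$ is a probability measure. Put $\delta=\gamma^{-n_0p_1}\epsilon$. Then, for Sampling Scheme~\ref{ss:gen} and every $v$,
\[
Q^{n_0}(v,\cdot)\ge\delta\nu\qquad\text{and}\qquad
\|P^n(v,\cdot)-\Pi\|\le(1-\delta)^{\lfloor n/n_0\rfloor}.
\]
\end{theorem}

All four theorems are proved in the Appendix.

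\section{Examples}\label{s:ex}

These examples explain the conditions in the theorems and are not used in the proofs. They concern Sampling Scheme~\ref{ss:pg}, and so also Sampling Scheme~\ref{ss:gen} with $p_1=0$.

\subsection{Samplers with a frozen state}

If $N_T=1$, neither Algorithm~\ref{alg:csmc} nor Algorithm~\ref{alg:back} changes $z_T$, so the first part of Assumption~\ref{a:dom} is needed.

The second part cannot be dropped either. Take $\mathcal X=\{0,1\}$, $T=2$, $N_1=N_2=2$, $C_1=1$ and constant densities. Let $K_1$ add the state of the unselected particle to its argument, modulo $2$. This map is its own inverse and $\rho_1$ is constant, so detailed balance holds. Algorithm~\ref{alg:csmc} produces particles with $x_1^1+x_1^2=z_1$ modulo $2$, and Algorithm~\ref{alg:back} returns this sum whichever particle it selects. Hence $z_1$ never changes.

\subsection{Exceptional starting values}

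Take $\mathcal X=[0,1]$, $T=2$, $N_1=N_2=2$ and $C_1=1$, and put $e_n=1/n$. Let all densities equal one, except that $M_1(e_n)=2^{-n}$. Let $K_1(x,dx')=dx'$, except that
\[
K_1(e_n,dx')=(1-2^{-n})\,\delta_{e_{n+1}}(dx')+2^{-n}dx' .
\]
Assumptions~\ref{a:pos}--\ref{a:dom} hold. From $z_1=e_n$, one sweep creates the particle $e_{n+1}$, selects it and moves it to $e_{n+2}$ with probability
\[
(1-2^{-n})\,\frac{2^{n+1}}{2^{n+1}+1}\,(1-2^{-n-1})\ge(1-2^{-n})^3 .
\]
The product of these bounds over $n$ is positive. With positive probability $z_1$ therefore stays in the null set $\{e_1,e_2,\dots\}$ forever, and convergence in total variation fails from this start.

\appendix

\section{Proofs}

We use two facts about a Markov kernel $P$ with invariant probability measure $\Pi$ on a countably generated space \citep[Theorems 4 and 8]{rr}.
\begin{description}
\item[(M1)] If $P$ is $\Pi$-irreducible and aperiodic, then $\|P^n(v,\cdot)-\Pi\|\to0$ for $\Pi$-almost every $v$.
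\item[(M2)] If $P^{n_0}(v,\cdot)\ge\delta\nu$ for all $v$, with $\delta>0$ and $\nu$ a probability measure, then $\|P^n(v,\cdot)-\Pi\|\le(1-\delta)^{\lfloor n/n_0\rfloor}$ for all $v$.
\end{description}

\noindent\textit{Proof of Lemma~\ref{l:key}.}

\emph{One time point.} Fix $t$, $\xi_{1:t-1}$ and $z_{t+1}$, and write $(a,x)=\xi_t^{b_t}$. The definitions in Algorithm~\ref{alg:smc} and (\ref{e:eta}) give
\begin{align}
\bar w_t\,\eta_{t+1}(z_{t+1})\,\beta_{t+1}(b_t|z_{t+1})&=N_t^{-1}\,w_t(a,x)\,f_{t+1}(z_{t+1}|x),\label{e:select}\\
w_t(a,x)\,m_t(a,dx)&=\eta_t(x)\,g_t(x)\,dx\;\beta_t(a|x).\label{e:weight}
\end{align}
Hence, as measures on $\xi_t$, $b_t$ and the run at time $t$,
\begin{align}
\bar w_t\,\eta_{t+1}(z_{t+1})\,F_tG_t
&=O_t\;w_t(a,x)\,m_t(a,dx)\,f_{t+1}(z_{t+1}|x)\;K_t^{\to}\notag\\
&=O_t\;\rho_t(x)\,dx\,K_t^{\to}\;\beta_t(a|x)\notag\\
&=O_t\;\rho_t(z_t)\,dz_t\,K_t^{\leftarrow}\;\beta_t(a|x)\;=\;\rho_t(z_t)\,dz_t\,R_t.\label{e:one}
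\end{align}
The first equality is (\ref{e:select}). The second uses (\ref{e:weight}), (\ref{e:rho}) and the fact that $K_t$ does not depend on $a$. The third reverses the run, as in CMK: given the variables drawn by $O_t$, the kernel $K_t$ is fixed, and we apply detailed balance to each of its $C_t$ moves in turn. The last holds because $\rho_t$ does not involve the variables drawn by $O_t$.

\emph{Induction.} Put $H_t=F_t\cdots F_T\,G_T\cdots G_t$ and $L_t=\prod_{s=t}^Tg_s(z_s)f_{s+1}(z_{s+1}|z_s)$. We claim that, for every $\xi_{1:t-1}$,
\begin{equation}\label{e:ind}
\bar w_t\cdots\bar w_T\,H_t=\eta_t(z_t)\,L_t\,dz_{t:T}\,R_t\cdots R_T .
\end{equation}
Both sides equal one for $t=T+1$. If the claim holds at $t+1$, then $H_t=F_tH_{t+1}G_t$ gives
\begin{align*}
\bar w_t\cdots\bar w_T\,H_t
&=\bar w_t\,F_t\,\bigl\{\eta_{t+1}(z_{t+1})\,L_{t+1}\,dz_{t+1:T}\,R_{t+1}\cdots R_T\bigr\}\,G_t\\
&=L_{t+1}\,dz_{t+1:T}\,\bigl\{\bar w_t\,\eta_{t+1}(z_{t+1})\,F_tG_t\bigr\}\,R_{t+1}\cdots R_T .
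\end{align*}
Here Tonelli's theorem exchanges $F_t$ with $L_{t+1}\,dz_{t+1:T}$, and $G_t$ with $R_{t+1}\cdots R_T$. In each pair, neither member depends on the variables drawn by the other. Indeed, $F_t$ is determined by $\xi_{1:t-1}$, the factor $L_{t+1}$ is a function of $z_{t+1:T}$, and both members of the second pair are determined by $(\xi_{1:t},z_{t+1:T})$. Substituting (\ref{e:one}) and using $\rho_t(z_t)L_{t+1}=\eta_t(z_t)L_t$ proves (\ref{e:ind}).

At $t=1$, (\ref{e:ind}) reads $\widehat Z_\theta\Psi_\theta=\ell_\theta(z)\,dz\,R_1\cdots R_T=Z_\theta\Pi_\theta$. The density $h$ is strictly positive and depends on $u$ only through $\xi_{1:T}$. Multiplying by it therefore changes neither the null sets nor the conditional distribution given $\xi_{1:T}$. \hfill$\square$

\medskip

For irreducibility we follow $u$ through a sequence of accepted steps. A \emph{refresh at $\theta$} is either a new draw from $\Psi_\theta$ (type 1) or a sweep of Sampling Scheme~\ref{ss:pg} at $\theta$ (type 2). We write $\mathcal L$ for the law of a random variable.

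\begin{lemma}\label{l:reach}
Fix $n\ge3$, $u^{(0)}$ and $\theta^{(1)},\dots,\theta^{(n)}$, and obtain $u^{(k)}$ from $u^{(k-1)}$ by a refresh at $\theta^{(k)}$ of a prescribed type. Suppose that the first refresh has type 1, or that all have type 2 and Assumption~\ref{a:dom} holds. Then $\mathcal L(u^{(n)})\gg\Pi_{\theta^{(n)}}$.
\end{lemma}

\noindent\textit{Proof.} We first show that
\begin{equation}\label{e:chain}
\mathcal L(r^{(k-1)})\gg dr\quad\Longrightarrow\quad
\mathcal L(u^{(k)})\gg\Pi_{\theta^{(k)}}\quad\Longrightarrow\quad
\mathcal L(r^{(k)})\gg dr .
\end{equation}
The second implication follows from (\ref{e:disint}) and $\pi_\theta>0$. For a refresh of type 1 the middle statement always holds, by Lemma~\ref{l:key}. A refresh of type 2 depends on its input only through $r$. If $\mathcal L(r^{(k-1)})\gg dr$ and $\Pr(u^{(k)}\in A)=0$, this refresh enters $A$ with probability zero from almost every $r$. Since it preserves $\Pi_{\theta^{(k)}}$, under which $r$ has a density, we get $\Pi_{\theta^{(k)}}(A)=0$. This proves (\ref{e:chain}), and with it the lemma when the first refresh has type 1.

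In the remaining case it suffices to show that $\mathcal L(r^{(2)})\gg dr$. Fix an index $b$ and a set $E\subset\mathcal X^T$ of positive measure. As $N_T\ge2$ and all weights are positive, the first refresh ends with $b_T\ne b$ with positive probability. On that event, the second refresh
\begin{itemize}
\item draws $x_T^b$ from a strictly positive conditional density;
\item selects $b_T=b$, and hence $z_T=x_T^b$, with probability $W_T^b>0$;
\item draws $z_{T-1},\dots,z_1$ in turn, each from a conditional law that dominates $dx$, by Assumption~\ref{a:dom}.
\end{itemize}
By Tonelli's theorem, each of $z_T,\dots,z_2$ has positive conditional probability of leaving a section of $E$ of positive measure, and $z_1$ then has positive conditional probability of falling in that section. Hence $\Pr(r^{(2)}\in E\times\{b\})>0$. \hfill$\square$

\medskip

\noindent\textit{Proof of Theorems~\ref{t:mh}, \ref{t:pg} and~\ref{t:gen}.}

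\emph{Invariance.} Lemma~\ref{l:key} and (\ref{e:disint}) give two expressions for the target,
\[
\Pi(dv)\;\propto\;\pi_0(\theta)\widehat Z_\theta(u)\,d\theta\,\Psi_\theta(du)
\;\propto\;\pi_0(\theta)\ell_\theta(z)\,d\theta\,dr\,\Gamma_\theta(r,du).
\]
Let $v\sim\Pi$ and $i\le p_1$. By the first expression, the joint measure of $v$ and an accepted proposal $v'$ is proportional to
\[
\min\bigl\{\kappa_i(v)q_i(\theta_i'|v),\ \kappa_i(v')q_i(\theta_i|v')\bigr\}\;d\theta\,d\theta_i'\;\Psi_\theta(du)\,\Psi_{\theta'}(du').
\]
For $i>p_1$, the second expression gives the same formula with $dr\,\Gamma_\theta(r,du)\,\Gamma_{\theta'}(r,du')$ in place of the last two factors. Both measures are symmetric in $v$ and $v'$, and a rejection leaves $v$ unchanged. Hence steps (a)--(c) preserve $\Pi$. Step (d) preserves $\Pi$ by Lemma~\ref{l:key}.

\emph{Irreducibility and aperiodicity.} Fix $v$ and a set $A$ with $\Pi(A)>0$. As is usual for Metropolis within Gibbs samplers \citep[see, for example,][Section 7.3]{forre}, we keep only the paths on which every proposal is accepted. Let $\vartheta=(\vartheta_1,\dots,\vartheta_{3p})$ list the parameter blocks proposed in three sweeps. On these paths, $v$ and $\vartheta$ determine the successive parameter values, the last of which is $\theta^*=(\vartheta_{2p+1},\dots,\vartheta_{3p})$. Each step refreshes $u$ at the new parameter value, with type 1 if $i\le p_1$ and type 2 otherwise. Therefore
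\[
P^3(v,A)\ge\int \mathrm E_\vartheta\bigl[D\,\mathbf 1_A(u^{(3p)},\theta^*)\bigr]\,d\vartheta ,
\]
where $\mathrm E_\vartheta$ is the expectation over the $3p$ refreshes with $\vartheta$ held fixed, and $D>0$ is the product of the parameter proposal densities and the acceptance probabilities. By Lemma~\ref{l:reach}, the integrand is positive whenever $\Pi_{\theta^*}\{u:(u,\theta^*)\in A\}>0$. Since $\Pi(A)>0$, this holds on a set of $\theta^*$ of positive measure. Thus $P^3(v,A)>0$ for every $v$, and so $P^n(v,A)>0$ for every $v$ and every $n\ge3$. The chain is therefore $\Pi$-irreducible and aperiodic, and (M1) gives Theorem~\ref{t:gen}.

\emph{The smoothing schemes.} By Remark~\ref{r:special}, we have also proved Theorem~\ref{t:pg}, and Theorem~\ref{t:mh} for almost every $u$. The extension to every $u$ is standard for Metropolis--Hastings chains \citep{tierney}, and goes as follows. In Sampling Scheme~\ref{ss:mh}, $P(u,\cdot)=(1-\alpha)\delta_u+\alpha\mu$, where $\alpha>0$ and $\mu$ is a probability measure with $\mu\ll\Psi_\theta\ll\Pi_\theta$. The distances $d_n=\|P^n(u,\cdot)-\Pi_\theta\|$ thus satisfy
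\[
d_{n+1}\le(1-\alpha)d_n+\alpha\|\mu P^n-\Pi_\theta\| .
\]
The last term tends to zero by dominated convergence, so $d_n\to0$. \hfill$\square$

\medskip

\noindent\textit{Proof of Theorem~\ref{t:unif}.}

The comparison with an ideal sampler is due to \citet{ar} and \citet{mck}. For $i\le p_1$, let $\tau$ be the ratio in step (c) of the ideal sampler. Since $\pi_0(\theta)\widehat Z_\theta(u)\propto\pi(\theta)h(v)$, the ratio for the general sampler is $\tau h(v')/h(v)$. By Lemma~\ref{l:key},
\[
\min\Bigl\{1,\frac{\tau h(v')}{h(v)}\Bigr\}\Psi_{\theta'}(du')
=\min\Bigl\{\frac1{h(v')},\frac{\tau}{h(v)}\Bigr\}\Pi_{\theta'}(du')
\ge\gamma^{-1}\min\{1,\tau\}\,\Pi_{\theta'}(du').
\]
The two samplers use the same $q_i$, and their steps coincide for $i>p_1$. Hence $P\ge Q\ge\gamma^{-p_1}\widetilde Q$, and so $P^{n_0}(v,\cdot)\ge Q^{n_0}(v,\cdot)\ge\delta\nu$. The invariance of $\Pi$ was proved above without Assumption~\ref{a:dom}, so (M2) applies. \hfill$\square$

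\end{document}
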